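\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\allowdisplaybreaks

\begin{document}
\title{A coercivity proof of the LMI stability theorem for nonstandard singularly perturbed parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
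Wang and Fridman gave linear matrix inequalities (LMIs) under which a finite-dimensional observer-based Neumann controller stabilizes a singularly perturbed pair of 1D reaction-diffusion equations, its slow descriptor system and its fast system. We give a short proof of this theorem with the same LMIs, decay rate and range of the small parameter. The LMIs make one bilinear form coercive. The three closed loops correspond to this form on the whole space and on two subspaces, so one estimate gives their well-posedness and their decay. No boundary lifting or explicit operator inversion is needed, an invertibility hypothesis is dropped, and the initial data may lie in $L^2$. As in the original derivation, a weight in the LMIs satisfies $R\le 2I$ and the fast observer includes output injection; we show that neither can be omitted. The same computation gives a corrected form of the accompanying sampled-data theorem.
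\end{abstract}

\begin{IEEEkeywords}
Distributed parameter systems, singular perturbations, descriptor systems, boundary control, coercive forms.
\end{IEEEkeywords}

\section{Introduction}
Singularly perturbed (SP) parabolic systems describe diffusion processes with two time scales, such as thermal convection \cite{VK}. For PDEs, stability of the slow and fast systems need not imply stability for small values of the SP parameter $\varepsilon$ \cite{TM}. Conditions that certify a given range of $\varepsilon$ are therefore of interest.

For ODEs, Khalil \cite{Kh} treated nonstandard systems, whose fast equation with $\varepsilon=0$ does not determine the fast state. LMIs with $\varepsilon$-dependent Lyapunov matrices were developed in \cite{F02,F06}. For the heat equation, LMIs for finite-dimensional observer-based control were obtained in \cite{KF}, and in \cite{KBF} for Neumann actuation. Wang and Fridman \cite{WF} combined these tools to stabilize SP parabolic systems that may be nonstandard or have unstable fast dynamics. Their main result, \cite[Theorem~1]{WF}, rests on a Lyapunov computation supplemented by separate arguments for well-posedness, for the algebraic variables and for the intermediate modes. We know of no other proof.

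Coercive forms are a classical tool for parabolic equations \cite{AE1}, including degenerate ones \cite[Ch.~V]{Sh}, \cite{AE2}. They were recently applied to boundary control in \cite{NP} and to differential-algebraic equations in \cite{ABJM}, where multipliers $Q$ with $E^*Q=Q^*E\ge0$ also appear. Making a form coercive by applying an isomorphism to the test function is known as T-coercivity \cite{BCZ}.

In this paper, we observe that the Lyapunov matrices of \cite{WF} provide such an isomorphism. The contribution is as follows:
\begin{itemize}
\item We prove both parts of \cite[Theorem~1]{WF}, together with existence and uniqueness of solutions, from one coercivity estimate. The only outside results used are the Lax--Milgram lemma and the textbook generation theorem for coercive forms. The nonstandard case needs no separate treatment.
\item We remove the invertibility hypothesis \cite[(55)]{WF} and allow initial data in $L^2$ instead of $H^1$. We keep the bound $R\le2I$ and the output injection in the fast observer. Both are used in \cite{WF}, but are missing from its printed part~1 (see Remark~\ref{rem:statement}).
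\item As a supplement, we prove a corrected form of the sampled-data result \cite[Theorem~2]{WF}. It assumes $R\le 2I$, has one more cross term in the LMI, and has an additive term in the decay bound (see Remark~\ref{rem:SD}).
\end{itemize}
The controller, the LMIs, the tail estimate and the passage from the endpoints to an interval of $\varepsilon$ are due to \cite{WF}. We prove everything that we use about them.

\textit{Notations:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$ or $\ell^2$, and $|\cdot|$ for the Euclidean norm. For matrices, $P>0$ means symmetric positive definite, $|x|_P^2=x^\T Px$, $\He(M)=M+M^\T$, and $*$ denotes a symmetric block. The operator $E=E^\varepsilon=\diag\{I,\varepsilon I\}$, of any size, fixes the slow ($z$) entries of a vector and multiplies its fast ($v$) entries by $\varepsilon$. Positive constants $c,C$ may change from line to line. They may depend on $\varepsilon$, but not on the solution. The Neumann eigenvalues and orthonormal eigenfunctions of $-\partial_{xx}$ are
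\[
\lambda_n=(n-1)^2\pi^2,\qquad \phi_1=1,\qquad \phi_n(x)=\sqrt2\cos((n-1)\pi x),\quad n\ge2 .
\]
We put $b_n=\phi_n(1)$, $\kappa_N=\sum_{n>N}b_n^2/\lambda_n<\infty$ and $\|f\|_N^2=\sum_{n>N}\langle f,\phi_n\rangle^2$.

\section{Continuous-time control}\label{sec:ct}
Subsections~\ref{ss:plant} and \ref{ss:ctrl} recall the plant, the controller and the LMIs. The proof is in Subsections~\ref{ss:coer} and \ref{ss:three}, where $\varepsilon\ge0$ is fixed. Subsection~\ref{ss:design} reduces the design conditions to this case, and Subsection~\ref{ss:main} states the theorem.

\subsection{The plant and its modal decomposition}\label{ss:plant}
Let $\rho,\gamma,\alpha,\beta\in\mathbb{R}$ and $c_z,c_v\in L^2(0,1)$. For $X=\col\{z,v\}$ and $u=\col\{u_1,u_2\}$, consider
\begin{equation}\label{plant}
\begin{gathered}
EX_t=X_{xx}+DX,\qquad X_x(0,t)=0,\qquad X_x(1,t)=u(t),\qquad
D=\begin{bmatrix}-\rho&\alpha\\ \beta&-\gamma\end{bmatrix},\\
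y=\col\{\langle c_z,z\rangle,\langle c_v,v\rangle\},\qquad EX(\cdot,0)=E\col\{z_0,v_0\}.
\end{gathered}
\end{equation}
For $\varepsilon=0$ this is the slow descriptor system. It is nonstandard if $\gamma=-\lambda_n$ for some $n$. A \emph{solution} is a function $X\in C([0,\infty);L^2)\cap C^1((0,\infty);L^2)$ that has values in $H^2$ for $t>0$ and satisfies \eqref{plant}. Its coefficients $X_n=\col\{z_n,v_n\}=\langle X,\phi_n\rangle$ obey
\begin{equation}\label{modes}
E\dot X_n=A_nX_n+b_nu,\qquad y=\sum_{n\ge1}C_nX_n,
\end{equation}
where $A_n=D-\lambda_nI$ and $C_n=\diag\{\langle c_z,\phi_n\rangle,\langle c_v,\phi_n\rangle\}$.

Conversely, let $X$ have the above regularity in time, satisfy \eqref{modes}, and have $\sum\lambda_n|X_n|^2<\infty$ for $t>0$. Then $X(\cdot,t)\in H^1$, and
$\langle EX_t-DX,\varphi\rangle+\langle X_x,\varphi'\rangle=\varphi(1)u$
holds for each $\varphi=\phi_n$, hence by density for all $\varphi\in H^1$. This gives $X(\cdot,t)\in H^2$, the PDE and both boundary conditions. It is thus enough to work with \eqref{modes}.

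\subsection{The finite-dimensional controller and the LMIs}\label{ss:ctrl}
Given a decay rate $\delta>0$, choose $N\ge N_0\ge1$ such that
\begin{equation}\label{N0}
g_n:=\lambda_n+\gamma>\delta,\qquad \lambda_{s,n}:=-\lambda_n-\rho+\alpha\beta/g_n<-\delta,\qquad n>N_0 .
\end{equation}
The observer $\hat X=\col\{\hat z,\hat v\}=\sum_{n\le N}\hat X_n\phi_n$ and the controller are
\begin{equation}\label{ctrl}
\begin{gathered}
E\dot{\hat X}_n=A_n\hat X_n+b_nu+L_nr,\qquad E\hat X_n(0)=0,\qquad r=y-\sum_{n\le N}C_n\hat X_n,\\
u=-K_0\col\{\hat z^{N_0},\hat v^{N_0}\},\qquad \hat z^{N_0}=\col\{\hat z_n\}_{n\le N_0},\qquad \hat v^{N_0}=\col\{\hat v_n\}_{n\le N_0}.
\end{gathered}
\end{equation}
Here $K_0=(K_{ij})_{2\times2}\in\mathbb{R}^{2\times2N_0}$ and $L_n=(L_n^{(ij)})\in\mathbb{R}^{2\times2}$, with $L_n=0$ for $n>N_0$. The \emph{fast closed loop} consists of the fast equations in the time $\tau=t/\varepsilon$, with all slow variables set to zero:
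\begin{equation}\label{fast}
\begin{gathered}
v_\tau=v_{xx}-\gamma v,\qquad v_x(0,\tau)=0,\qquad v_x(1,\tau)=u_2=-K_{22}\hat v^{N_0},\qquad v(\cdot,0)=v_0,\\
\tfrac{d}{d\tau}\hat v_n=-(\lambda_n+\gamma)\hat v_n+b_nu_2+L_n^{(22)}\langle c_v,v-\hat v\rangle,\qquad \hat v_n(0)=0 .
\end{gathered}
\end{equation}

Stack $\hat X_n$ and $X_n-\hat X_n$, slow entries first, into vectors $\xi_0$ and $e_0$ for $n\le N_0$, and into $\xi_1$ and $e_1$ for $N_0<n\le N$. The latter two are absent if $N=N_0$. Let $\bA_j,\bB_j,\bC_j$ ($j=0,1$) and $\bL_0$ be the corresponding stackings of $A_n$, $b_nI$, $C_n$ and $L_n$. The closed loop \eqref{modes}, \eqref{ctrl} becomes
\begin{equation}\label{loop}
\begin{aligned}
E\dot\xi_0&=\bA_0\xi_0+\bB_0u+\bL_0r, &\qquad E\dot e_0&=\bA_0e_0-\bL_0r,\\
E\dot\xi_1&=\bA_1\xi_1+\bB_1u, & E\dot e_1&=\bA_1e_1,\\
E\dot X_n&=A_nX_n+b_nu,\quad n>N,
\end{aligned}
\end{equation}
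where $u=-K_0\xi_0$, $r=\bC_0e_0+\bC_1e_1+\zeta$ and $\zeta=\sum_{n>N}C_nX_n$.

Call a matrix $P$ \emph{$\varepsilon$-admissible} if
\[
P=\begin{bmatrix}P_s&\varepsilon P_c^\T\\ P_c&P_f\end{bmatrix},\qquad P_s>0,\quad P_f>0,\qquad\text{and}\quad E^\varepsilon P>0\ \text{ when }\varepsilon>0 .
\]
Such a matrix is invertible, and $E^\varepsilon P$ is symmetric. The unknowns of the LMIs are $\varepsilon$-admissible matrices $P_0,P_e,P_1$ and $2\times2$ weights
\begin{equation}\label{weights}
\Lambda=\diag\{a_1,a_2\}>0,\qquad 0<R\le2I .
\end{equation}
The LMIs \cite[(47)--(49)]{WF} read
\begin{subequations}\label{LMI}
\begin{gather}
\He\big(P_1^\T(\bA_1+\delta E)\big)<0,\label{LMIa}\\
\begin{bmatrix}
\Psi_0&P_0^\T\bL_0\bC_0&P_0^\T\bL_0&K_0^\T\\
{*}&\Psi_e&-P_e^\T\bL_0&0\\
{*}&*&-\Lambda&0\\
{*}&*&*&-\kappa_N^{-1}R
\end{bmatrix}<0,\label{LMIb}\\
\Theta_{N+1}<0,\label{LMIc}
\end{gather}
\end{subequations}
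where
\begin{gather*}
\Psi_0=\He\big(P_0^\T(\bA_0+\delta E-\bB_0K_0)\big),\qquad
\Psi_e=\He\big(P_e^\T(\bA_0+\delta E-\bL_0\bC_0)\big),\\
\Theta_n=\He(A_n+\delta E)+\lambda_nR+\diag\{a_1\|c_z\|_N^2,\,a_2\|c_v\|_N^2\}.
\end{gather*}

\subsection{Coercivity of the closed-loop system}\label{ss:coer}
Let $\cH$ be the $\ell^2$ space of vectors $w=(\xi_0,e_0,\xi_1,e_1,(X_n)_{n>N})$. Let $\cV$ be its dense subspace with the norm
\[
\|w\|_\cV^2=|\xi_0|^2+|e_0|^2+|\xi_1|^2+|e_1|^2+\sum_{n>N}\lambda_n|X_n|^2\ \ge\ \|w\|^2 .
\]
Write \eqref{loop} as $E\dot w=\cA w$. For $w,\varphi\in\cV$ we have $|u|+|r|\le C\|w\|$ and $\sum_{n>N}|b_n||\varphi_n|\le\kappa_N^{1/2}\|\varphi\|_\cV$. Hence
\begin{equation}\label{lower}
\Big|\langle\cA w,\varphi\rangle+\sum_{n>N}\lambda_nX_n^\T\varphi_n\Big|\le C\|w\|\,\|\varphi\|_\cV .
\end{equation}
For $p>0$, define
\[
\cP=\diag\{P_0,\,P_e,\,p^{-1}P_1,\,pP_1,\,I\},\qquad
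\fm(w,\varphi)=\langle Ew,\cP\varphi\rangle,\qquad
\fa(w,\varphi)=-\langle\cA w,\cP\varphi\rangle .
\]
The form $\fm$ is symmetric and bounded on $\cH$, and $\fa$ is bounded on $\cV$ by \eqref{lower}. Since $\cP$ is an isomorphism of $\cV$, the closed loop \eqref{loop} is equivalent to
\begin{equation}\label{var}
\fm(\dot w,\varphi)+\fa(w,\varphi)=0\qquad\text{for all }\varphi\in\cV .
\end{equation}

\begin{lemma}\label{lem:coer}
Let $\varepsilon\ge0$, and let \eqref{weights}, \eqref{LMI} hold with $\varepsilon$-admissible $P_0,P_e,P_1$. Then, for large $p$,
\begin{equation}\label{coer}
\fa(w,w)\ge\delta\,\fm(w,w)+c\|w\|_\cV^2,\qquad w\in\cV .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We bound $F=2\langle(\cA+\delta E)w,\cP w\rangle$ from above. Multiplying $R$ by a number slightly less than one preserves \eqref{LMI}, so we may assume $R<2I$. Then
\begin{equation}\label{Theta}
\Theta_n=\Theta_{N+1}-(\lambda_n-\lambda_{N+1})(2I-R)\le-c\lambda_nI,\qquad n>N .
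\end{equation}
The Young and Cauchy--Schwarz inequalities give
\[
2b_nX_n^\T u\le\lambda_n|X_n|_R^2+\frac{b_n^2}{\lambda_n}|u|_{R^{-1}}^2,\qquad
|\zeta|_\Lambda^2\le\sum_{n>N}\big(a_1\|c_z\|_N^2z_n^2+a_2\|c_v\|_N^2v_n^2\big).
\]
So the contribution of the modes $n>N$ to $F$ is at most
\begin{equation}\label{tail}
\kappa_N|u|_{R^{-1}}^2-|\zeta|_\Lambda^2-c\sum_{n>N}\lambda_n|X_n|^2 .
\end{equation}
Next, take the Schur complement of the last block of \eqref{LMIb} and evaluate it at $(\xi_0,e_0,\zeta)$. This shows that the rows of $\xi_0$ and $e_0$, apart from the term with $e_1$, contribute at most
\[
|\zeta|_\Lambda^2-\kappa_N|u|_{R^{-1}}^2-c\big(|\xi_0|^2+|e_0|^2\big).
\]
Add these two bounds, and use \eqref{LMIa} for the rows of $\xi_1$ and $e_1$. With
\[
S^2=|\xi_0|^2+|e_0|^2+p^{-1}|\xi_1|^2+p|e_1|^2+\sum_{n>N}\lambda_n|X_n|^2,
\]
we obtain
\[
F\le-cS^2+2(P_0\xi_0-P_ee_0)^\T\bL_0\bC_1e_1-2p^{-1}(P_1\xi_1)^\T\bB_1K_0\xi_0\le-\big(c-Cp^{-1/2}\big)S^2,
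\]
because $|\xi_0|,|e_0|\le S$ and $|e_1|,\,p^{-1}|\xi_1|\le p^{-1/2}S$. Here $c$ and $C$ do not depend on $p$. Fix $p$ with $Cp^{-1/2}<c$. Since $S$ is equivalent to $\|w\|_\cV$, \eqref{coer} follows.
\end{IEEEproof}

\subsection{Well-posedness and stability}\label{ss:three}
We use the Lax--Milgram lemma and its classical parabolic counterpart.

\begin{lemma}[{\cite[Lemma~4.1 and Theorem~4.2]{AE1}}]\label{lem:forms}
Let $V\subset H$ be real Hilbert spaces with a dense continuous embedding, and let $m$ be an equivalent inner product on $H$. Let $a$ be a bounded bilinear form on $V$ such that $a(w,w)\ge\nu\,m(w,w)+c\|w\|_V^2$ with $\nu,c>0$.
\begin{itemize}
\item[(i)] For each $\ell\in V'$ there is a unique $w\in V$ with $a(w,\cdot)=\ell$, and $\|w\|_V\le\|\ell\|_{V'}/c$.
\item[(ii)] For each initial value in $H$ there is a unique $w\in C([0,\infty);H)\cap C^1((0,\infty);H)$ such that $w(t)\in V$ and $m(\dot w,\varphi)+a(w,\varphi)=0$ for all $t>0$ and $\varphi\in V$. It satisfies $\|w(t)\|_H\le Ce^{-\nu t}\|w(0)\|_H$.
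\end{itemize}
\end{lemma}

Existence in (ii) is the statement that a coercive form generates a holomorphic semigroup. Taking $\varphi=w$ gives $\frac{d}{dt}m(w,w)\le-2\nu\,m(w,w)$, and hence the decay and uniqueness.

Assume the hypotheses of Lemma~\ref{lem:coer}. Split $w=w_s+w_f$ into its slow and fast entries, and accordingly $\cH=\cH_s\oplus\cH_f$ and $\cV=\cV_s\oplus\cV_f$. We apply Lemma~\ref{lem:forms} to $\fa$ on three spaces.

\emph{1) The SP system ($\varepsilon>0$).} Since $E\cP>0$, the form $\fm$ is an equivalent inner product on $\cH$. By \eqref{coer}, Lemma~\ref{lem:forms}(ii) applies to \eqref{var} with $\nu=\delta$. There is a unique solution, and $\|w(t)\|\le Ce^{-\delta t}\|w(0)\|$.

\emph{2) The fast system (LMIs with $\varepsilon=0$).} Now $\cP$ maps $\cV_f$ onto itself, and acts there through its positive definite fast blocks. So $\fm_f(w,\varphi)=\langle w,\cP\varphi\rangle$ is an equivalent inner product on $\cH_f$, and \eqref{fast} reads
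\[
\fm_f(w_\tau,\varphi)+\fa(w,\varphi)=0,\qquad w(\tau),\varphi\in\cV_f .
\]
By \eqref{coer}, $\fa(w,w)\ge\nu\,\fm_f(w,w)+\frac c2\|w\|_\cV^2$ on $\cV_f$ for a small $\nu>0$. There is a unique solution, and $\|w(\tau)\|\le Ce^{-\nu\tau}\|v_0\|$.

\emph{3) The descriptor system ($\varepsilon=0$).} The form $\fm$ depends only on slow entries and is an equivalent inner product on $\cH_s$. For $\varphi\in\cV_f$, equation \eqref{var} is therefore the constraint
\[
\fa(w_f,\varphi)=-\fa(w_s,\varphi).
\]
The sum in \eqref{lower} vanishes for the pair $w_s\in\cV_s$, $\cP\varphi\in\cV_f$. Thus $|\fa(w_s,\varphi)|\le C\|w_s\|\|\varphi\|_\cV$. By Lemma~\ref{lem:forms}(i) on $\cV_f$, the constraint is equivalent to $w_f=Gw_s$, where $G$ is linear and $\|Gw_s\|_\cV\le C\|w_s\|$. So $J=I+G$ is bounded from $\cV_s$ to $\cV$, and extends to a bounded map from $\cH_s$ to $\cH$. Since $\cV=J\cV_s+\cV_f$ (a splitting that is standard for degenerate forms \cite{AE2}), what remains of \eqref{var} is
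\[
\fm(\dot w_s,\varphi)+\fa(Jw_s,J\varphi)=0,\qquad\varphi\in\cV_s .
\]
By \eqref{coer}, $\fa(J\varphi,J\varphi)\ge\delta\,\fm(\varphi,\varphi)+c\|\varphi\|_\cV^2$. Lemma~\ref{lem:forms}(ii) gives a unique solution $w=Jw_s$, and $\|w(t)\|\le Ce^{-\delta t}\|w_s(0)\|$.

By Parseval's identity, $\|X\|^2+\|X-\hat X\|^2\le3\|w\|^2$ and $\langle Ew(0),w(0)\rangle=\|z_0\|^2+\varepsilon\|v_0\|^2$. Cases 1) and 3) thus yield, for some $M(\varepsilon)\ge1$,
\begin{equation}\label{decay}
\|X(\cdot,t)\|^2+\|X(\cdot,t)-\hat X(\cdot,t)\|^2\le M(\varepsilon)e^{-2\delta t}\big(\|z_0\|^2+\varepsilon\|v_0\|^2\big),\qquad t\ge0 .
\end{equation}

\subsection{The design LMI and the range of $\varepsilon$}\label{ss:design}
The gain $K_0$ is computed in \cite[(63), (64)]{WF} from
\begin{equation}\label{design}
\begin{bmatrix}
\He\big((\bA_0+\delta E^0)Q-\bB_0Y\big)&\bL_0\bC_0&\bL_0&Y^\T\\
{*}&\Psi_e&-P_e^\T\bL_0&0\\
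{*}&*&-\Lambda&0\\
{*}&*&*&-\kappa_N^{-1}R
\end{bmatrix}<0,\qquad K_0=YQ^{-1},
\end{equation}
with $\varepsilon=0$. There, $Q$ and $P_e$ have the form $\mathbf PE^0+[0,I]^\T[\mathbf Q_1,\mathbf Q_2]$ with $\mathbf P,\mathbf Q_2>0$, so they are $0$-admissible. Then $P_0=Q^{-1}$ is also $0$-admissible, and congruence by $\diag\{P_0,I,I,I\}$ turns \eqref{design} into \eqref{LMIb}. For \eqref{LMIa}, take the $0$-admissible $P_1$ that acts on the $n$-th mode as $\left[\begin{smallmatrix}1&0\\ \alpha/g_n-\beta&g_n\end{smallmatrix}\right]$. The quadratic form of \eqref{LMIa} with $\varepsilon=0$ is then
\begin{equation}\label{P1}
2\sum_{N_0<n\le N}\big[(\lambda_{s,n}+\delta)z_n^2-(\beta z_n-g_nv_n)^2\big],
\end{equation}
which is negative definite by \eqref{N0}.

Next let $0=\varepsilon_0<\varepsilon_1$. Let $P^{(i)}$, $i=0,1$, be $\varepsilon_i$-admissible matrices with the same blocks $P_c,P_f$. For $\varepsilon=\vartheta\varepsilon_1$ with $0<\vartheta\le1$, the matrix $P=(1-\vartheta)P^{(0)}+\vartheta P^{(1)}$ satisfies
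\begin{equation}\label{interp}
E^\varepsilon P=(1-\vartheta)E^0P^{(0)}+\vartheta E^{\varepsilon_1}P^{(1)}>0,
\end{equation}
so it is $\varepsilon$-admissible. The LMIs \eqref{LMI} are affine in $E$, $P_\mu$ and $EP_\mu$, $\mu\in\{0,e,1\}$. If they hold at both endpoints with the same weights, they hold at $\varepsilon$.

\subsection{Main results}\label{ss:main}
Subsections~\ref{ss:coer}--\ref{ss:design} prove the following theorem.

\begin{theorem}\label{thm:main}
Consider \eqref{plant}, \eqref{ctrl} with $c_z,c_v,z_0,v_0\in L^2(0,1)$ and a given observer gain $\bL_0$. Let $\delta>0$ and $N\ge N_0\ge1$ satisfy \eqref{N0}.

{\bf 1)} Assume that weights \eqref{weights}, a matrix $Y$ and $0$-admissible matrices $Q,P_e$ satisfy \eqref{LMIc} and \eqref{design} with $\varepsilon=0$, and put $K_0=YQ^{-1}$. Then the closed loop with $\varepsilon=0$ has a unique solution, which satisfies \eqref{decay}. The fast closed loop \eqref{fast} also has a unique solution, and for some $M,\nu>0$,
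\[
\|v(\cdot,\tau)\|^2+\|v(\cdot,\tau)-\hat v(\cdot,\tau)\|^2\le Me^{-2\nu\tau}\|v_0\|^2,\qquad\tau\ge0 .
\]

{\bf 2)} Let $K_0$ be any gain, for instance that of part~1, and let $0=\varepsilon_0<\varepsilon_1$. Assume that \eqref{LMI} holds at $\varepsilon=\varepsilon_i$, $i=0,1$, with common weights \eqref{weights} and with $\varepsilon_i$-admissible matrices $P_0^{(i)},P_e^{(i)},P_1^{(i)}$ whose second block rows do not depend on $i$. Then, for every $\varepsilon\in(0,\varepsilon_1]$, the closed loop has a unique solution, which satisfies \eqref{decay}.
\end{theorem}

The companion feasibility statement (cf.\ \cite[Proposition~2]{WF}) is proved in Appendix~\ref{app:feas}.

\begin{proposition}\label{prop:feas}
Assume \eqref{N0}. Fix gains $K_0,\bL_0$ such that $\Psi_0<0$ and $\Psi_e<0$ at $\varepsilon=0$ for some $0$-admissible $P_0,P_e$, as required in \cite[(17), (21)]{WF}. Then the conditions of both parts of Theorem~\ref{thm:main} are feasible for every large enough $N$ and, given $N$, every small enough $\varepsilon_1$.
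\end{proposition}

\begin{remark}\label{rem:statement}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{WF}, once two omissions in its printed part~1 are filled in. First, the bound $R\le2I$ is imposed in \cite{WF} in the derivation of (44) and (49) and in part~2, but is not repeated in part~1. Second, the gain $L_n^{(22)}$ enters the fast LMI \cite[(65)]{WF}, but is missing from the displayed fast observer \cite[(66)]{WF}. Section~\ref{sec:ex} shows that part~1 fails if either is dropped.
\end{remark}

\begin{remark}
The function $\fm(w,w)$ is the Lyapunov function of \cite{WF} with one term added for $\xi_1$. The simplification comes from proving \eqref{coer} in the norm of $\cV$ and for all $w$, so that it can be restricted to subspaces. This replaces the following steps of \cite{WF}:
\begin{itemize}
\item the boundary lifting, which introduces $\dot u$ and an implicit equation for $u$, and the appeal to two earlier well-posedness analyses (Section~II-C);
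\item the inversion of an operator matrix by a kernel decomposition and the Sherman--Morrison formula (Proposition~1 and Appendix~A);
\item the recovery of the fast variables in (52)--(56), with its extra hypothesis (55);
\item the second Lyapunov function and the comparison argument (57)--(61), and the separate fast LMIs (65).
\end{itemize}
\end{remark}

\section{Sampled-data control with event-triggered measurements}\label{sec:SD}
This section is not needed for Theorem~\ref{thm:main}. It applies the computation of Lemma~\ref{lem:coer} to the multi-rate implementation of \cite[Section~III]{WF}.

Let $\varepsilon>0$. The vectors $\hat z^{N_0}$ and $\hat v^{N_0}$ are sampled along two prescribed sequences. These start at $0$, increase to infinity, and have gaps at most $h_z$ and $\varepsilon h_v$, respectively. Let $\Gamma$ be $\xi_0$ minus the vector of the latest samples, and apply $u=-K_0(\xi_0-\Gamma)$. Let $d_i$ be the output $y_i$ minus its latest transmitted value. Each $y_i$ is transmitted at $t=0$, and again as soon as
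\begin{equation}\label{ETM}
d_i^2\ge\omega_i\big(r_i^2+e^{-2\theta t}\big),\qquad i=1,2,
\end{equation}
where $\omega_i>0$ and $\theta>\delta$. The observer receives $y-d$, so \eqref{loop} holds with the new $u$ and with $\bL_0(r-d)$ in place of $\bL_0r$. Solutions are continuous in $L^2$ and satisfy the equations between the sampling instants.

Denote the right-hand sides of the equations for $\xi_0$ and $e_0$ by $f_0$ and $f_e$. For $W=\diag\{W_z,W_v\}>0$ and $a_3,a_4>0$, put
\[
\sigma=|\Upsilon f_0|_W^2-\frac{\pi^2}{4}|\Gamma|_W^2+\sum_{i=1}^2a_{i+2}\big(\omega_ir_i^2-d_i^2\big),\qquad
\Upsilon=\diag\{h_ze^{\delta h_z}I,\ h_ve^{\varepsilon\delta h_v}I\}.
\]
Take $R=R_1^{-1}+R_2^{-1}$ with $R_1,R_2>0$. In place of \eqref{LMIb}, we require that the quadratic form
\begin{equation}\label{SDLMI}
2(P_0\xi_0)^\T(f_0+\delta E\xi_0)+2(P_ee_0)^\T(f_e+\delta Ee_0)
+\kappa_N\big(|K_0\xi_0|_{R_1}^2+|K_0\Gamma|_{R_2}^2\big)-|\zeta|_\Lambda^2+\sigma,
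\end{equation}
evaluated with $e_1=0$, be negative definite in $(\xi_0,e_0,\Gamma,\zeta,d)$. Along the interpolation \eqref{interp} this form is convex in $\varepsilon$, since its only non-affine term is a nonnegative multiple of $e^{2\varepsilon\delta h_v}$. So it again suffices to check $\varepsilon=0$ and $\varepsilon=\varepsilon_1$.

After enlarging $R_1,R_2$ slightly we have $R<2I$, and \eqref{Theta} holds. Appendix~\ref{app:zeno} then gives a unique global solution. Repeat the proof of Lemma~\ref{lem:coer}, applying Young's inequality to the two terms of $u$ separately. This replaces $|u|^2_{R^{-1}}$ in \eqref{tail} by $|K_0\xi_0|_{R_1}^2+|K_0\Gamma|_{R_2}^2$. Add $|\Gamma|^2+|\zeta|^2+|d|^2$ to $S^2$. For $p\ge1$, the terms not covered by \eqref{SDLMI}, \eqref{tail} and \eqref{LMIa} are at most
$C(S|e_1|+|e_1|^2+p^{-1}S|\xi_1|)\le Cp^{-1/2}S^2$.
Hence, for large $p$ and between the sampling instants,
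\begin{equation}\label{SDdiss}
\tfrac{d}{dt}\fm(w,w)+2\delta\,\fm(w,w)+\sigma\le0 .
\end{equation}

Wirtinger's inequality states that $\frac{\pi^2}{4}\int_a^b|g|^2\le(b-a)^2\int_a^b|\dot g|^2$ for $g\in H^1(a,b)$ with $g(a)=0$ (see \cite{Mi,LF} for this bound in sampled-data control). Apply it to the slow and fast parts of $W^{1/2}\Gamma$, each on its own sampling intervals truncated at a time $T$. On these intervals $E\dot\Gamma=f_0$, and $e^{2\delta t}$ varies by a factor of at most $e^{2\delta h_z}$ and $e^{2\varepsilon\delta h_v}$, respectively. Moreover, \eqref{ETM} ensures $\omega_ir_i^2-d_i^2\ge-\omega_ie^{-2\theta t}$. Therefore
\[
\int_0^Te^{2\delta t}\sigma\,dt\ge-\frac{a_3\omega_1+a_4\omega_2}{2(\theta-\delta)} .
\]
Multiplying \eqref{SDdiss} by $e^{2\delta t}$ and integrating gives the estimate below. The feasibility claim is proved in Appendix~\ref{app:feas}.

\begin{theorem}\label{thm:SD}
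Assume the hypotheses of part~2 of Theorem~\ref{thm:main}, with $R=R_1^{-1}+R_2^{-1}\le2I$ and with \eqref{LMIb} replaced by negative definiteness of \eqref{SDLMI}. Let $R_1,R_2,W,a_3,a_4$ be the same at both endpoints. Then, for every $\varepsilon\in(0,\varepsilon_1]$, the sampled-data closed loop has a unique solution without Zeno behavior, and
\[
\|X(\cdot,t)\|^2+\|X(\cdot,t)-\hat X(\cdot,t)\|^2\le M(\varepsilon)e^{-2\delta t}\big(\|z_0\|^2+\varepsilon\|v_0\|^2+\omega_1+\omega_2\big),\qquad t\ge0 .
\]
If the conditions of part~2 of Theorem~\ref{thm:main} hold, then the present conditions are feasible with the same $N$ and $\varepsilon_1$ for small enough $h_z,h_v,\omega_1,\omega_2$.
\end{theorem}

\begin{remark}\label{rem:SD}
We do not claim \cite[Theorem~2]{WF} as printed. Its final LMI omits the product of $e_0$ and $\zeta$ that arises from $\omega_ir_i^2$, which \eqref{SDLMI} retains. It does not state the bound on $R$. It also asserts \eqref{decay} without $\omega_1+\omega_2$. For nonzero data, that bound follows from ours with $M$ depending on the data, and Section~\ref{sec:ex} shows that such dependence cannot be avoided in general.
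\end{remark}

\section{Examples}\label{sec:ex}
The following examples justify Remarks~\ref{rem:statement} and \ref{rem:SD}.

\emph{Output injection.} If the term with $L_n^{(22)}$ is deleted from \eqref{fast}, then $\hat v\equiv0$ and $u_2\equiv0$. For $\gamma\le0$, which includes every nonstandard system, the solution $v=e^{-\gamma\tau}$ does not decay.

\emph{The bound on $R$.} Let $N=N_0=1$, so that $\kappa_N=1/3$. Take $\alpha=\beta=\delta=1$, $\rho=\gamma$, and
\[
c_z=c_v=\phi_1-\frac1{10}\sum_{n=2}^{22}b_n\Big(1+\frac{\lambda_n}{\gamma}\Big)\phi_n,\qquad
Y=\bL_0=\gamma I,\quad Q=P_e=I,\quad\Lambda=2\gamma I,\quad R=\frac{\gamma}{10}I .
\]
As $\gamma\to\infty$, the matrices in \eqref{design} and \eqref{LMIc}, divided by $\gamma$, tend to
\[
\begin{bmatrix}-4&1&1&1\\1&-4&-1&0\\1&-1&-2&0\\1&0&0&-0.3\end{bmatrix}\otimes I<0,\qquad
\Big(-2+\frac{\pi^2}{10}+0.84\Big)I<0 .
\]
For large $\gamma$, all hypotheses of part~1 except $R\le2I$ therefore hold. The differential equations in \eqref{fast} have a solution proportional to $e^{s\tau}$, with $u_2=e^{s\tau}$, whenever $s>0$ and
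\[
\chi(s):=3+\frac s\gamma+\gamma\sum_{n=1}^{22}\frac{b_n\langle c_v,\phi_n\rangle}{s+\lambda_n+\gamma}=0 .
\]
Such a root exists, because $\chi(0)=-0.2$ and $\chi(s)\to\infty$. So the initial states with decaying solutions form a proper invariant subspace. If it contained the hyperplane $\hat v_1=0$, it would equal that hyperplane, which is not invariant. Thus some solution with $\hat v_1(0)=0$ does not decay. Hypothesis \cite[(55)]{WF} does not exclude this example, since its matrix has determinant $\gamma^2\chi(0)\ne0$.

\emph{The additive term.} Let $\varepsilon>0$, let $C_2$ be invertible, and let $E^{-1}A_1$ not be Hurwitz. Choose $X_1(0)$ whose uncontrolled motion does not decay. Put $X_2(0)=-C_2^{-1}C_1X_1(0)$ and $X_n(0)=0$ for $n>2$. Then $y(0)=0$, so for any gains the sampled-data observer and the control vanish until the first event. When the data are scaled to zero, the time of this event tends to infinity by \eqref{ETM}. If \eqref{decay} held with $M$ independent of the data, the uncontrolled motion would decay, which is a contradiction.

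\section{Conclusions}
The LMIs of Wang and Fridman, with $R\le2I$, make the closed-loop form coercive. Well-posedness and exponential stability of the SP, fast and descriptor systems follow by considering this form on the whole space, on the fast subspace and on the constraint subspace. With Wirtinger's inequality, the same computation also gives the corrected sampled-data result.

\appendices
\section{Proofs of feasibility}\label{app:feas}
We repeatedly use a consequence of the Schur complement: if $M_1<0$, $M_2$ is symmetric and $U>0$, then $\left[\begin{smallmatrix}M_1&B\\ {*}&M_2-kU\end{smallmatrix}\right]<0$ for large $k$.

For Proposition~\ref{prop:feas}, let $\varepsilon=0$. Multiply $P_e$ by a large number to make the leading $2\times2$ block of \eqref{LMIb} negative definite. Then take $a_1=a_2$ large to make the leading $3\times3$ block negative definite. These choices do not depend on $N$. With $R=I$, both \eqref{LMIb} and \eqref{LMIc} hold for large $N$, since $\kappa_N\to0$ and $\Theta_{N+1}\le(C-\lambda_{N+1})I$ with $C$ independent of $N$. This gives \eqref{design} with $Q=P_0^{-1}$ and $Y=K_0Q$, while \eqref{P1} gives \eqref{LMIa}. Now fix $N$ and the blocks $P_s,P_c,P_f$ of each matrix. For small $\varepsilon_1$ the strict inequalities \eqref{LMI} persist. The matrices are then $\varepsilon_1$-admissible, because $P_s-\varepsilon_1P_c^\T P_f^{-1}P_c>0$.

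For Theorem~\ref{thm:SD}, start from a solution of the continuous-time conditions with $R<2I$. Put $R_1=R^{-1}$ and $R_2=kI$, with $k$ so large that $R+k^{-1}I$ still satisfies \eqref{weights} and \eqref{LMIc} at both endpoints. First let $h_z=h_v=\omega_1=\omega_2=0$. On the subspace $\Gamma=0$, $d=0$, the form \eqref{SDLMI} is the Schur complement of \eqref{LMIb}, and so is negative definite. It is therefore negative definite in all variables for $W=k'I$ and $a_3=a_4=k'$ with $k'$ large. By continuity, this persists for small positive $h_z,h_v,\omega_1,\omega_2$.

\section{Existence of sampled-data solutions}\label{app:zeno}
Let $[t_0,t_1]$ be an interval between consecutive control updates. The input $u$ is constant on $[t_0,t_1)$. By \eqref{Theta}, $\He(A_n+\delta E)\le-c\lambda_nI$ for $n>N$, and hence $|A_n^{-1}|\le C/\lambda_n$. The steady state $(-b_nA_n^{-1}u)_{n>N}$ thus has finite $\cV$-norm, and Lemma~\ref{lem:forms}(ii) applies to the deviation of the tail from it. The remaining modes solve linear ODEs. So the plant has a unique solution, continuous on $[t_0,t_1]$ and independent of the transmissions within this interval.

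In particular, $y$ is uniformly continuous on $[t_0,t_1]$. By \eqref{ETM}, $y_i$ changes by at least $\sqrt{\omega_i}\,e^{-\theta t_1}$ between consecutive transmissions, so only finitely many occur. Between them, the observer solves a linear ODE with constant input. Since the control updates do not accumulate, induction gives a unique solution on $[0,\infty)$ without Zeno behavior.

\end{document}
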